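# A Majority Criterion for Estimating Natural Direct Effects with Parallel Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural direct effect refers to a regime that intervenes in all mediators together, but an experimenter may be able to set only certain combinations of them in any one unit. We determine when such experiments can estimate the effect with a number of units that does not depend on the mediators' state spaces. The mediators are assumed to be independent given treatment, not to affect one another, not to be confounded with the bounded response, and to satisfy a fixed overlap bound. The response surface is arbitrary. Estimation is then possible if and only if there is a list of permitted combinations such that every mediator belongs to more than half of them. If any $b$ out of $K$ mediators can be set, the condition is $b>K/2$. When the condition holds, it suffices to copy mediator values between units according to a fixed plan. When it fails, no adaptive experiment succeeds.

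## 1 INTRODUCTION

Didelez, Dawid & Geneletti (2006) describe the natural direct effect (Robins & Greenland, 1992; Pearl, 2001) through a regime: a unit receives treatment $x$ while its mediator is drawn from the unknown distribution that it would have under $x^*$. Responding to Robins (2003), they tie the empirical meaning of the effect to the interventions that can actually be performed. With several mediators, they point out, one has to ask whether these can be controlled together.

If they can, the regime is easy to carry out. One copies the mediators of a unit receiving $x^*$ into a unit receiving $x$, as in the yoked control designs of psychology (Church, 1964). Here we ask what happens if they cannot, so that no unit can be exposed to the regime of interest.

Identification theory does not settle this. Complete criteria are known for identification from a given collection of experiments (Lee, Correa & Bareinboim, 2019), but in our setting the effect is identified by a two-arm trial alone. The difficulty is that the identifying formula compares units with equal mediator values. If a mediator is a diet, a message or a microbial community, such units never occur by chance. Robins & Ritov (1997) showed that identified quantities can be impossible to estimate uniformly for this reason; see also Shah & Peters (2020) and Bellot (2026).

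Other work gives mediation an experimental meaning by splitting the treatment into components (Robins, Richardson & Shpitser, 2020), by parallel and crossover designs (Imai, Tingley & Yamamoto, 2013), or by actions on a single unit (Raghavan & Bareinboim, 2025). Joint effects can also be recovered from separate interventions under additive noise assumptions (Saengkyongam & Silva, 2020). We know of no earlier criterion for uniform estimation under an arbitrary restriction on joint interventions and an unrestricted response surface.

We give such a criterion for independent, unconfounded mediators with bounded overlap. The effect can be estimated uniformly over state spaces exactly when the permitted combinations have fractional covering number less than 2. Thus two mediators that can be set one at a time are beyond reach, whereas 101 mediators that can be set 51 at a time are not. The main step is a non-vanishing theorem for tensor networks whose constants do not depend on dimension.

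Section 2 introduces the model and the designs, and Section 3 states the criterion. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats related effects and shows that independence cannot simply be dropped. Section 7 concludes.

## 2 PRELIMINARIES

All variables take finitely many values. The treatment is $X$, the mediators are $Z=(Z_1,\dots,Z_K)$, and the response $Y$ lies in $[-1,1]$.

### 2.1 REGIMES AND EFFECTS

We use the regime indicators of Didelez et al. (2006). For $I\subset[K]=\{1,\dots,K\}$, the regime $\sigma_I=s_{z_I}$ sets the mediators in $I$ and leaves the others idle. For $x'\in\{x,x^*\}$ we assume

$$p(y,z_{I^c};\sigma_X=s_{x'},\sigma_I=s_{z_I})=p(y|x',z)\prod_{j\notin I}p(z_j|x').\tag{1}$$

This is the influence diagram with arrows $X\to Z_j\to Y$ and $X\to Y$. Write

$$\nu_j=p(z_j|x),\qquad \rho_j=p(z_j|x^*),\qquad \mu(z)=E(Y|x,z).$$

We also assume *overlap*: for a fixed $\Lambda>1$,

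$$\rho_j\le\Lambda\nu_j,\qquad j=1,\dots,K.\tag{2}$$

A *model* is any specification satisfying (1) and (2). Put

$$\theta=\sum_z\mu(z)\prod_j\rho_j(z_j).$$

The natural direct and indirect effects are

$$NDE=\theta-E(Y;\sigma_X=s_{x^*}),\qquad NIE=E(Y;\sigma_X=s_x)-\theta.$$

The two arm means are estimated by sample averages, so only $\theta$ is at issue.

### 2.2 DESIGNS

A *menu* $\mathcal I$ is a nonempty family of subsets of $[K]$ that is closed under taking subsets. It lists the combinations of mediators that may be set in one unit.

A *design* works with $n$ independent units, which may be run in parallel. Each step does one of the following:

- assign a treatment to a unit;
- set a mediator in a unit that has been assigned its treatment;
- let such a mediator arise, and record it;
- record the response of a unit whose mediators are all determined.

The choice of step may depend on everything recorded so far and on external randomization. The mediators set in each unit must form a member of $\mathcal I$.

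An effect is *uniformly estimable* if for every $\varepsilon>0$ there is an $n$ such that, whatever the state spaces, some design with $n$ units and some estimator have mean absolute error at most $\varepsilon$ in every model.

## 3 THE MAJORITY CRITERION

A *majority list* is a sequence $I_1,\dots,I_k\in\mathcal I$, repetitions allowed, such that each $j\in[K]$ belongs to more than $k/2$ of its terms. The fractional covering number of the menu is

$$\tau^*(\mathcal I)=\min\Big\{\sum_{I\in\mathcal I}w_I:\ w\ge0,\ \sum_{I\ni j}w_I\ge1\text{ for all }j\Big\},$$

with value $\infty$ if the constraints cannot be met. A majority list exists exactly when $\tau^*(\mathcal I)<2$. In one direction, clear the denominators of a rational optimal solution. In the other, divide the multiplicities in the list by the smallest number of terms containing any one mediator.

**Theorem 1:** *Fix $K$, $\Lambda>1$ and a menu $\mathcal I$. Under (1) and (2), the $NDE$ is uniformly estimable if and only if $\tau^*(\mathcal I)<2$. More precisely:*

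*(a) If there is a majority list, then for every $\varepsilon>0$ one design and one estimator have mean absolute error at most $\varepsilon$ for all state spaces and all models. The design only copies mediator values between units according to a fixed plan. The estimator is a polynomial in the responses.*

*(b) If there is no majority list, let $0<\eta\le1-1/\Lambda$ and let each mediator have $2d$ values. For every design with $n$ units and every estimator, the worst-case mean absolute error is at least*

$$\Big(\frac\eta2\Big)^K\Big(1-\frac{Kn^2}{2d}\Big).$$

*The same statements hold for the $NIE$.*

**Example 1:** Suppose that any $b$ of the $K$ mediators can be set. If $b>K/2$, the list of all $b$-subsets is a majority list. If $b\le K/2$, counting memberships shows that there is none. The natural effects are therefore uniformly estimable exactly when $b>K/2$.

**Example 2:** Let $k$ be odd, and index the mediators by the subsets of $[k]$ of size $(k+1)/2$. Let $I_i$ consist of the mediators whose index contains $i$, and let the menu consist of the $I_i$ and their subsets. Then $I_1,\dots,I_k$ is a majority list.

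No shorter list is one. Indeed, we may enlarge its terms to sets $I_i$, and some $I_i$ is then unused. The $(k+1)/2$ least used sets make up at most half of the list, so the mediator they index has no majority. Section 6.2 shows that this menu forces a successful design to link at least $k$ units.

## 4 ESTIMATION

### 4.1 YOKED NETWORKS

Let $H_j$ be the complex Hilbert space $L^2(\nu_j)$. We call $j$ its *colour*. Functions of several mediator values are tensors, with Hilbert norm $\|\cdot\|$. In particular, $\mu\in H_1\otimes\dots\otimes H_K$ is real and $\|\mu\|\le1$. With $r_j=\rho_j/\nu_j$ we have

$$\theta=\langle\mu,r_1\otimes\dots\otimes r_K\rangle,\qquad\|r_j\|^2\le\Lambda.\tag{3}$$

To *contract* two factors of colour $j$ is to give their arguments a common value and average it over $\nu_j$. By the Cauchy–Schwarz inequality, contracting one tensor with another along any set of factors gives a tensor whose norm is at most the product of their norms.

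The injective norm $\|T\|_{\rm inj}$ is the maximum of $|\langle T,a_1\otimes a_2\otimes\cdots\rangle|$ over complex unit vectors. Viewing $T$ as a matrix whose rows correspond to one chosen factor, we call $TT^*$ its *Gram operator* at that factor. It has trace $\|T\|^2$ and operator norm at least $\|T\|_{\rm inj}^2$.

A *network* $F$ consists of finitely many units, each with one *slot* of each colour, together with disjoint pairs of slots of equal colour, called edges. The remaining slots are *open*. For $T\in\bigotimes_jH_j$, the tensor $F(T)$ is obtained by placing $T$ at each unit and contracting along the edges. It has one factor for each open slot.

A network is *feasible* if its slots can be labelled *set* or *idle* so that:

1. the colours of the set slots of each unit form a member of $\mathcal I$;
2. every edge has at least one set end;
3. every open slot is set.

**Lemma 1:** *For a feasible network $F$, there is a design that only copies values and in which a product of responses has expectation $\langle F(\mu),\bigotimes r_j\rangle$. Here there is one factor $r_j$ for each open slot of colour $j$.*

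*Proof.* Give treatment $x$ to all units of $F$. On an edge with an idle end, let that mediator arise and copy it to the other end. On an edge with two set ends, copy to both the value from a new, entirely idle unit receiving $x$. Fill each open slot from a new, entirely idle unit receiving $x^*$. Copying takes place within a colour, so it can be done one colour at a time even if $F$ has cycles.

By (1), the values on the edges and open slots are independent, with laws $\nu_j$ and $\rho_j$ respectively. Given these values, the responses of the units of $F$ are independent, with means given by $\mu$. Their product has the stated expectation. ∎

The central result is that feasible networks detect every tensor of non-negligible injective norm.

**Proposition 1:** *Suppose there is a majority list, and let $0<\gamma\le1$. There are $c>0$ and a finite set $\mathcal F$ of feasible networks, each with an open slot of every colour, such that*

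$$\max_{F\in\mathcal F}\|F(T)\|_{\rm inj}\ge c$$

*for every real $T$ with $\|T\|\le1$ and $\|T\|_{\rm inj}\ge\gamma$. Neither $c$ nor $\mathcal F$ depends on the spaces $H_j$.*

In fixed dimension, statements of this kind belong to invariant theory (Kempf & Ness, 1979), and that analogy suggested the proposition. Independence of dimension requires a different argument, given in Sections 4.3 and 4.4. We first show how the proposition is used.

### 4.2 PROOF OF THEOREM 1(a)

Call an expression *feasible* if it is a finite real linear combination of tensors $F(\mu)$ with $F$ feasible, where the networks and coefficients do not depend on the model. Joining open slots of two feasible networks gives a feasible network. An expression with just two open slots, both of colour $j$, is an operator on $H_j$. Sums and products of feasible operators are feasible.

Fix $j$ and $\gamma$. We construct a feasible operator $P_j$ such that

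$$\|P_j\|_{\rm op}\le2,\qquad\|({\rm Id}-P_j)\mu\|_{\rm inj}<\gamma,\tag{4}$$

where operators on $H_j$ act on the $j$th factor. The construction is an energy decrement argument in the manner of Frieze & Kannan (1999).

Take $\mathcal F$ and $c$ from Proposition 1, and mark an open slot of colour $j$ in each $F\in\mathcal F$. Start with $T_0=\mu$. Given $T_l$, let $B_l$ be the average over $\mathcal F$ of the Gram operators of $F(T_l)$ at the marked slot, and put

$$T_{l+1}=({\rm Id}-B_l)T_l.$$

All these tensors are real.

Suppose $\|T_l\|\le1$, and let $G_l$ be the Gram operator of $T_l$ at its $j$th factor. Contract the marked slot of $F(T_l)$ with a vector. The result has norm at most that of the marked unit contracted with the same vector, because the other units can be attached one at a time and each has norm at most 1. Hence $0\le B_l\le G_l\le{\rm Id}$, and

$$\|T_{l+1}\|^2={\rm tr}\,G_l-{\rm tr}\{(2B_l-B_l^2)G_l\}\le\|T_l\|^2-{\rm tr}(B_lG_l)\le\|T_l\|^2-{\rm tr}\,B_l^2.$$

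As long as $\|T_l\|_{\rm inj}\ge\gamma$, Proposition 1 gives ${\rm tr}\,B_l^2\ge c^4/|\mathcal F|^2$. The injective norm never increases, since $\|{\rm Id}-B_l\|_{\rm op}\le1$. Thus $\|T_L\|_{\rm inj}<\gamma$ for a fixed $L>|\mathcal F|^2/c^4$. Write

$$P^{(l)}={\rm Id}-({\rm Id}-B_{l-1})\cdots({\rm Id}-B_0),\qquad P^{(0)}=0.$$

Then $P_j=P^{(L)}$ satisfies (4).

We check feasibility by induction. Suppose $P^{(l)}$ is feasible, and substitute $T_l=\mu-P^{(l)}\mu$ into $F$. Each resulting term is $F$ with feasible two-slot networks inserted at some slots of colour $j$. Both ends of an inserted network are set, so conditions 1–3 still hold. Therefore $F(T_l)$ is feasible. So is its Gram operator, which joins two copies along all open slots except the marked one. Hence $B_l$ and $P^{(l+1)}=P^{(l)}+B_l-B_lP^{(l)}$ are feasible.

Now $(P_1\otimes\dots\otimes P_K)\mu$ is feasible, with all slots of the central unit idle. Let $\theta'$ be its inner product with $r_1\otimes\dots\otimes r_K$. Inserting the $P_j$ one at a time and using (3) and (4) gives

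$$|\theta-\theta'|\le\sum_{j=1}^K2^{j-1}\Lambda^{K/2}\gamma\le2^K\Lambda^{K/2}\gamma.$$

Choose $\gamma$ to make this at most $\varepsilon/2$. By Lemma 1, $\theta'$ has an unbiased estimator that is a fixed linear combination of products of responses. It is bounded by a constant independent of the model. Averaging enough independent repetitions, and estimating the arm means, proves (a). ∎

**Example 1 ctd.:** For $K=3$ and $b=2$, the Gram operator of $\mu$ at colour 1 is itself feasible. Take two units and set $Z_1$ in both. The first receives the second's $Z_2$, and the second receives the first's $Z_3$. One can then use $B_l=G_l$ above. Menus such as those of Example 2 with large $k$ offer no such exchange between two units.

### 4.3 SYMMETRIC POWERS

We shall average over large networks and expand about the best rank-one approximation of $T$. Similar devices occur in averages over graph covers (Vontobel, 2013), in the loop expansion of Chertkov & Chernyak (2006), and in the excitation expansion for Bose gases (Lewin et al., 2015). The estimates we need are proved here.

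Rescale $T$ by a positive number and choose unit vectors $a_j$ so that

$$\|T\|_{\rm inj}=\langle T,a_1\otimes\dots\otimes a_K\rangle=1,\qquad\|T\|\le M:=1/\gamma.\tag{5}$$

Split $H_j=\mathbb Ca_j\oplus a_j^\perp$, and call a factor lying in $a_j^\perp$ *excited*. The tensor $T$ has no component with exactly one excited factor, since otherwise changing one $a_j$ would increase the inner product in (5).

Consider a tensor $\Phi$ whose factors are divided into groups, each of a single colour, and which is symmetric within each group. Let group $g$ have $n_g$ factors. Write $\Phi_e$ for the component with $e_g$ excited factors in group $g$, and $|e|=\sum_ge_g$.

Take orthonormal bases beginning with the $a_j$. In these coordinates $\Phi$ defines a polynomial with one vector variable per group. Set the first coordinate of each variable to 1 and call the result $\hat\Phi$. Then $\hat\Phi_e$ is the part of $\hat\Phi$ of multidegree $e$.

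Give polynomials the inner product $\langle\cdot,\cdot\rangle_\circ$ in which monomials are orthogonal and $\|\xi_1^{i_1}\xi_2^{i_2}\cdots\|_\circ^2=i_1!\,i_2!\cdots$. Write $[n]_e=n(n-1)\cdots(n-e+1)$. Counting the arrangements of a monomial gives

$$\|\Phi_e\|^2=\|\hat\Phi_e\|_\circ^2\Big/\prod_g[n_g]_{e_g},\tag{6}$$

and likewise for inner products.

The *symmetric product* of two such tensors is their tensor product, symmetrized within corresponding groups. It corresponds to multiplication of polynomials. It is submultiplicative in norm, because symmetrization is an orthogonal projection. Applying this to tensors all of whose factors are excited gives

$$\|hh'\|_\circ^2\le\prod_g\binom{e_g+f_g}{f_g}\,\|h\|_\circ^2\|h'\|_\circ^2\tag{7}$$

for polynomials $h,h'$ of multidegrees $e,f$.

Let $T^m$ be the $m$th symmetric power of $T$, with one group per colour.

**Lemma 2:** *Under (5), for each $0<\eta\le1$ there is $C=C(K,M,\eta)$ such that*

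$$\|(T^m)_e\|\le C(1+\eta)^{|e|}\qquad\text{for all }m\text{ and }e.$$

*Proof.* Let $\kappa>0$, to be chosen below. Let $H_j'$ be spanned by $a_j$ and the eigenvectors, with eigenvalue above $\kappa$, of the Gram operator of $T$ at colour $j$. Then $\dim H_j'\le D+1$, where $D=\lfloor M^2/\kappa\rfloor$. Let $U$ be the projection of $T$ onto $\bigotimes_jH_j'$, and put $V=T-U$. We have $\|U\|_{\rm inj}\le1$, and every component of $V$ has at least two excited factors.

*Powers of $U$.* The bound on the injective norm gives $|\hat U(\xi)|^2\le\prod_j(1+\|\xi_j\|^2)$. Let $h$ be the part of $\hat U^m$ of multidegree $e$, where $e_j\le m$. On the product of the unit balls, Cauchy's estimate yields

$$|h|^2\le\prod_j\inf_{t>0}\frac{(1+t)^m}{t^{e_j}}\le\prod_j4(e_j+1)\binom m{e_j}.$$

For the last step, a binomial variable with $m$ trials and mean $e_j$ has mode $e_j$. By Markov's inequality it is at most $2e_j$ with probability at least $1/2$. Its modal probability is therefore at least $1/\{4(e_j+1)\}$.

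For a homogeneous polynomial of degree $i$ in at most $D$ complex variables, $\|\cdot\|_\circ^2$ equals its mean square on the unit sphere times $i!$ times the number of monomials of degree $i$. That number is at most $(i+1)^D$. Applying this in each colour and using (6), we obtain, for all $m$,

$$\|(U^m)_e\|^2\le4^K(|e|+1)^{K(D+1)}.\tag{8}$$

*Powers of $V$.* Write $V=\sum_jV_j$, where $V_j$ is obtained by projecting $T$ onto $H_i'$ in the colours $i<j$ and onto $(H_j')^\perp$ in colour $j$. The Gram operator of $V_j$ at colour $j$ has eigenvalues $\lambda_i\le\kappa$, with sum at most $M^2$. Symmetrizing only colour $j$ gives an upper bound on the norm, so

$$\|V_j^r\|^2\le\sum_{i_1\le\dots\le i_r}\lambda_{i_1}\cdots\lambda_{i_r}\le(2\kappa)^r\prod_i\Big(1-\frac{\lambda_i}{2\kappa}\Big)^{-1}\le(2\kappa)^r\exp(M^2/\kappa).$$

The multinomial theorem now gives

$$\|V^r\|\le\exp\{KM^2/(2\kappa)\}\,(K\sqrt{2\kappa})^r.\tag{9}$$

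*Combination.* Expand

$$(T^m)_e=\sum_{r=0}^m\binom mr\sum_f(U^{m-r})_{e-f}\,(V^r)_f.$$

A nonzero term has $f_j\le r$ for all $j$ and $|f|\ge2r$. There are at most $2^{Kr}$ choices of $f$. By (6) and (7), the squared norm of the product is at most the product of the two squared norms times

$$\prod_j\binom{e_j}{f_j}\frac{[m-r]_{e_j-f_j}[r]_{f_j}}{[m]_{e_j}}\le\binom{|e|}{|f|}\Big(\frac rm\Big)^{|f|}\le(1+\eta)^{|e|}\eta^{-Kr}\Big(\frac rm\Big)^{2r}.$$

Here we used $[m-r]_{e_j-f_j}\le[m-f_j]_{e_j-f_j}$ and $[r]_{f_j}/[m]_{f_j}\le(r/m)^{f_j}$. Since $\binom mr(r/m)^r\le3^r$, (8) and (9) give

$$\|(T^m)_e\|\le C_1(|e|+1)^{K(D+1)/2}(1+\eta)^{|e|/2}\sum_{r\ge0}\big(3\cdot2^K\eta^{-K/2}K\sqrt{2\kappa}\big)^r,$$

with $C_1=C_1(K,M,\kappa)$. Choose $\kappa$ so that the ratio of the series is $1/2$. The polynomial factor is at most a constant times $(1+\eta)^{|e|/2}$. ∎

### 4.4 PROOF OF PROPOSITION 1

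Take a majority list $I_1,\dots,I_k$. Let $\alpha_j$ be the number of its terms containing $j$, and let $\beta_j=k-\alpha_j<\alpha_j$. By doubling the list and appending $\emptyset$, we may assume $\beta_j\ge1$. Keep the normalization (5). Constants below depend only on the list, $K$ and $M$, unless stated otherwise.

*The networks.* Form two teams. Each has $m$ units of type $i$ for every $i\in[k]$, and a unit of type $i$ has set slots in the colours $I_i$. In colour $j$, each team thus has $\beta_jm$ idle slots and $\alpha_jm$ set slots.

Let $\mathcal F_m$ consist of all networks in which each idle slot is joined to a set slot of the other team, and the remaining set slots are open. These networks are feasible and have open slots of every colour.

Let $\Phi$ be the tensor $T^{\otimes km}$ of one team, symmetrized within $2K$ groups: the idle slots and the set slots of each colour. Its polynomial, with variables $u_j$ for idle slots and $v_j$ for set slots, is

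$$\hat\Phi=\Theta^m,\qquad\Theta(u,v)=\prod_{i=1}^k\hat T(v_{I_i},u_{I_i^c}).$$

Obtain $\Psi$ from $\Phi$ by taking the inner product with $a_j$ in $(\alpha_j-\beta_j)m$ set slots of each colour $j$. The two groups of each colour now have equal size. Let $S$ interchange them, and put

$$w_m=\langle\Psi,S\Psi\rangle.$$

Expand the symmetrizations. Because $T$ is real, $w_m$ is an average of tensors $F(T)$, $F\in\mathcal F_m$, whose open slots are contracted with the unit vectors $a_j$ or $\bar a_j$. Consequently

$$\max_{F\in\mathcal F_m}\|F(T)\|_{\rm inj}\ge|w_m|.\tag{10}$$

*A summable bound.* Let $\Phi_{e,f}$ have excitation counts $e$ in the idle groups and $f$ in the set groups. Taking the inner product with $a_j$ in one of $n'$ symmetric factors, of which $f_j$ are excited, multiplies the polynomial by $(n'-f_j)/n'$. Hence

$$\hat\Psi_{e,f}=\hat\Phi_{e,f}\prod_j\frac{[\beta_jm]_{f_j}}{[\alpha_jm]_{f_j}}.$$

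By (6),

$$w_m=\sum_{e,f:\ e_j,f_j\le\beta_jm}\frac{\langle\hat\Phi_{e,f},S\hat\Phi_{f,e}\rangle_\circ}{\prod_j[\alpha_jm]_{e_j}[\alpha_jm]_{f_j}}.\tag{11}$$

Put $\delta=\max_j(\beta_j/\alpha_j)^{1/2}$. The strict majority gives $\delta<1$. By (6) again, the modulus of a term in (11) is at most

$$\|\Phi_{e,f}\|\,\|\Phi_{f,e}\|\prod_j\left(\frac{[\beta_jm]_{e_j}[\beta_jm]_{f_j}}{[\alpha_jm]_{e_j}[\alpha_jm]_{f_j}}\right)^{1/2}\le\delta^{|e|+|f|}\|\Phi_{e,f}\|\,\|\Phi_{f,e}\|.$$

Let $w_{m,N}$ be the sum of the terms with $|e|+|f|=N$. The tensor $\Phi$ is the image of $(T^m)^{\otimes k}$ under a further symmetrization, which preserves the total number of excited factors and does not increase norms. The Cauchy–Schwarz inequality and Lemma 2 therefore give

$$|w_{m,N}|\le\delta^N(N+1)^{Kk}C^{2k}(1+\eta)^{2N}.$$

Choosing $\eta$ small enough, we find constants $C_2$ and $\delta_1<1$ with

$$|w_{m,N}|\le C_2\delta_1^N\qquad\text{for all }m,N.\tag{12}$$

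*The limit.* The polynomial $\Theta$ has constant term 1 and no linear term. Let $Q$ be its quadratic part, so that $\|Q\|_\circ\le kM$.

Fix $N$. In $\Theta^m=\sum_r\binom mr(\Theta-1)^r$, only terms with $r\le N/2$ contribute in degree $N$. By (7), the corresponding parts of $(\Theta-1)^r$ have norms bounded in terms of $N,K,k,M$. Writing a subscript $(N)$ for the part of degree $N$, we get

$$m^{-N/2}(\Theta^m)_{(N)}\longrightarrow(\exp Q)_{(N)}$$

in $\|\cdot\|_\circ$, uniformly in $T$ and in the dimensions. The denominator in (11) is asymptotic to $m^N\prod_j\alpha_j^{e_j+f_j}$, and the restrictions on $e,f$ are void once $m\ge N$. Let $Q'$ be $Q$ with $u_j$ and $v_j$ replaced by $u_j/\sqrt{\alpha_j}$ and $v_j/\sqrt{\alpha_j}$. Then, uniformly,

$$w_{m,N}\longrightarrow g_N:=\big\langle(\exp Q')_{(N)},(\exp SQ')_{(N)}\big\rangle_\circ.$$

By (12), the function $g(t)=\sum_Ng_Nt^N$ is analytic for $|t|<1/\delta_1$, and $w_m\to g(1)$ uniformly in $T$ and in the dimensions.

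*The limit is bounded away from zero.* With $\zeta=(u,v)$, write $Q'=\frac12\zeta^\top A\zeta$ and $SQ'=\frac12\zeta^\top A'\zeta$, where $A$ and $A'$ are symmetric. Both have squared Hilbert–Schmidt norm $2\|Q'\|_\circ^2\le2k^2M^2$.

The inner product $\langle\cdot,\cdot\rangle_\circ$ is that of the standard complex Gaussian measure. The classical Gaussian integral (Bargmann, 1961; Folland, 1989, Appendix A) states that, for symmetric matrices $A_1,A_2$ of operator norm below 1,

$$\big\langle\exp(\tfrac12\zeta^\top A_1\zeta),\exp(\tfrac12\zeta^\top A_2\zeta)\big\rangle_\circ^2=\frac1{\det({\rm Id}-A_1\bar A_2)}.$$

Taking $A_1=tA$ and $A_2=tA'$ for small real $t$ gives

$$g(t)^2\det({\rm Id}-t^2A\bar A')=1.$$

By analyticity this also holds at $t=1$. The determinant there has modulus at most the exponential of the trace norm of $A\bar A'$, and this trace norm is at most $2k^2M^2$. Thus $|g(1)|\ge\exp(-k^2M^2)$.

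We can therefore fix $m$, independently of $T$ and the dimensions, with $|w_m|\ge\frac12\exp(-k^2M^2)$. Each network in $\mathcal F_m$ has $2km$ units. Undoing the rescaling in (10) proves the proposition with

$$\mathcal F=\mathcal F_m,\qquad c=\tfrac12\gamma^{2km}\exp(-k^2/\gamma^2).\qquad∎$$

## 5 IMPOSSIBILITY

We now prove Theorem 1(b). As in Robins & Ritov (1997), we use a random function on a large state space. The additional ingredient is a count of set and idle slots.

Let each mediator take values $(t,b)\in[d]\times\{-1,1\}$, and call $t$ the *label*. For functions $\phi_j:[d]\to\{-1,1\}$ and a sign $\omega$, put

$$h_j(t,b)=b\,\phi_j(t),\qquad\rho_j=\frac1{2d},\qquad\nu_j=\frac{1+\eta h_j}{2d},\qquad\mu=\omega\prod_j\frac{\eta-h_j}2.$$

Let $Y\in\{-1,1\}$ have conditional mean $\mu$ under $x$ and 0 under $x^*$. Condition (2) holds. The function $\eta-h_j$ has mean 0 under $\nu_j$ and mean $\eta$ under $\rho_j$. Hence both arm means vanish, and

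$$NDE=-NIE=\omega(\eta/2)^K.$$

Draw all the $\phi_j(t)$ as independent fair signs. Let $\mathbb P_\omega$ be the resulting law of the full record of a given design. We may assume that all units are completed, leaving any remaining mediators idle.

Call a record *clean* if, in each colour, the labels in the idle slots are distinct. In each of our models, a label arising in an idle slot is uniform given the past. A record is therefore clean with probability at least $1-Kn^2/(2d)$.

Fix a clean record, with values $z_{ij}$ and $y_i$ in unit $i$. Given $\phi$ and $\omega$, its probability is a factor free of $\phi$ and $\omega$, which includes all choices made by the design, multiplied by

$$\prod_{i\text{ receiving }x}\ \prod_{j\text{ idle in }i}\{1+\eta h_j(z_{ij})\}\ \times\prod_{i\text{ receiving }x}\Big\{1+\omega y_i\prod_j\frac{\eta-h_j(z_{ij})}2\Big\}.$$

Expand the last product as a sum over sets $\Gamma$ of units. The term for $\Gamma$ carries the sign $\omega^{|\Gamma|}$.

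Suppose a unit of $\Gamma$ has an idle slot of colour $j$ with label $t$, and no other unit of $\Gamma$ has that label in that colour. As the record is clean, $\phi_j(t)$ enters the term only through $(1+\eta h_j)(\eta-h_j)$ at that slot. This averages to zero over $\phi_j(t)$.

In a surviving term, then, every idle slot of $\Gamma$ shares its colour and label with another slot of $\Gamma$. That slot must be set, and different idle slots require different set slots. So each mediator is set in at least half of the units of $\Gamma$. If $|\Gamma|$ were odd, the combinations set in these units would form a majority list. Hence only terms with $|\Gamma|$ even survive.

It follows that $\mathbb P_1$ and $\mathbb P_{-1}$ agree on clean records. On each such record, the absolute errors of an estimate under the two signs add up to at least $2(\eta/2)^K$. Summing over clean records and averaging over $\omega$ proves the bound, since the worst-case risk is at least the average risk. ∎

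## 6 VARIATIONS

### 6.1 OTHER DIRECT EFFECTS

Didelez et al. (2006) define direct effects in relation to any chosen set of mediators, and also for a known standard distribution. The criterion covers both.

**Corollary 1:** *Assume (1) and (2).*

*(i) The natural direct effect in relation to $Z_J$, for nonempty $J\subset[K]$, is uniformly estimable if and only if some list from $\mathcal I$ contains each $j\in J$ in more than half of its terms.*

*(ii) Consider standardized direct effects for known product standards $\prod_j\tilde p_j$, with $\tilde p_j\le\Lambda p(z_j|x')$ in both arms. They are estimable uniformly over models and standards if and only if $\tau^*(\mathcal I)<2$.*

*Proof.* For (i), leaving the other mediators idle and summing over them gives a model of the form (1) for $Z_J$. For necessity, take the other mediators to be constant.

For (ii), apply Section 4 in each arm, filling open slots from $\tilde p_j$. For necessity, use the models of Section 5 and the uniform standard, for which the standardized and natural direct effects coincide. ∎

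### 6.2 SEPARATE GROUPS

**Corollary 2:** *Suppose that no majority list has at most $g$ terms. Then the $NDE$ is not uniformly estimable by designs that divide the units into groups of size at most $g$ and run the groups independently, each using only its own record.*

*Proof.* In Section 5, require also of a clean record that no label in an idle slot occurs in the same colour in another group. Given the model, the groups are independent, so a record is clean with probability at least $1-Kn^2/d$. The count of slots now applies to the part of $\Gamma$ within each group. If $|\Gamma|$ is odd, one such part is odd and yields a majority list with at most $g$ terms. Hence the odd terms vanish as before. ∎

**Example 2 ctd.:** The effect is uniformly estimable, but not from groups of fewer than $k$ units, however many groups are run. So no fixed group size, and in particular no design based on separate yoked pairs, suffices for all the menus in Theorem 1(a).

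### 6.3 DEPENDENT MEDIATORS

Suppose that the mediators may share an unobserved cause that does not otherwise affect $Y$. The product in (1) is then replaced by the marginal of an arbitrary joint law $p(z|x')$. We replace (2) by $p(z|x^*)\le\Lambda p(z|x)$ and take $\theta=\sum_z\mu(z)p(z|x^*)$.

**Proposition 2:** *In this larger class, the $NDE$ is uniformly estimable if and only if $[K]\in\mathcal I$.*

*Proof.* If $[K]\in\mathcal I$, copy all mediators from one unit to another. Otherwise use the state spaces of Section 5, a random sign function $\phi$ on $[d]^K$, and

$$h(z)=\phi(t_1,\dots,t_K)\prod_jb_j.$$

Let $p(z|x)$ be uniform, $p(z|x^*)=(1+\eta h)/(2d)^K$ and $\mu=\omega h/2$, with $\eta$ as in Theorem 1(b). Let $Y$ be a fair sign under $x^*$. Then $NDE=\omega\eta/2$.

All proper marginals of $p(z|x^*)$ are uniform. So units receiving $x^*$ contribute a factor involving $\phi$ only if they are entirely idle. Labels in idle slots are still uniform given the past.

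Every unit receiving $x$ has an idle slot. In a clean record, its vector of labels therefore differs from that of every entirely idle unit receiving $x^*$. Averaging over $\phi$ thus removes the term for $\Gamma$ unless each vector of labels occurs an even number of times in $\Gamma$. Only even $|\Gamma|$ survive, and the proof ends as in Section 5. ∎

## 7 DISCUSSION

For parallel mediators with bounded overlap, the covering number separates three situations. When $\tau^*=1$, all mediators can be set and the defining regime can be carried out. When $1<\tau^*<2$, they cannot all be set, yet experiments determine the effect without any assumption on the form of the response surface and at a sample size free of the state spaces. When $\tau^*\ge2$, the effect remains identified, but no fixed number of units is enough for all state spaces. The middle case shows that the experimental content sought by Didelez et al. (2006) does not require joint control of the mediators.

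The result concerns what is possible. The designs of Section 4 are very large, and we make no claim that they are practical or that their rates are optimal. They also require that units can be run in parallel and that mediator values can be copied exactly. Two problems remain open: the best rate of estimation as $\tau^*$ approaches 2, and the criterion for dependence structures between those of Theorem 1 and Proposition 2.
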